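# Minimax Rates for Learning Cross-Firm Information in Conditional Asset Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention-based pricing models let a firm's expected return depend on the characteristics of all other firms. We ask how much this information can be worth and how fast it can be learned. There are $N$ firms with $r\ge2$ characteristics each. Given an observed $q$-dimensional macroeconomic state, the firms are drawn independently from a Lipschitz density that is bounded above and below on a cube. Expected returns are permutation equivariant and $\beta$-Hölder in the normalized Frobenius norm, with $\beta\le1$. For fixed $q$ and $r\ge3$, the largest possible gain per firm over forecasts based on own characteristics and the macroeconomic state is of order $N^{-2\beta/r}$. With $T$ independent dates, and $L=\log(NT)$ at most a small multiple of $N$, the minimax risk is of exact order
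$$T^{-2\beta/(2\beta+q)}+\Big\{N^{-2/r}\,\frac{\log(N/L)}{L}\Big\}^{\beta}.$$
For $r=2$ we obtain both orders with one additional logarithm. When $T$ is polynomial in $N$, averaging the past returns of matched firms is rate optimal. For longer samples, a regression on the breakpoints of a sequential median sort is rate optimal.

**Keywords:** Asset pricing; Cross-firm attention; Permutation equivariance; Portfolio sorts; Minimax rates.

## 1. Introduction

Most empirical models of expected returns forecast a stock from its own characteristics and a few aggregate variables. Portfolio sorts (Cattaneo et al., 2020), the neural networks of Gu et al. (2020) and the structural networks of Fan et al. (2022) are essentially of this kind. Yet returns are also predictable from related firms (Cohen and Frazzini, 2008), and attention offers a way to use the whole cross section at once. Kelly et al. (2025) place it in the stochastic discount factor. Fu, Kong, Li and Mao (2026) use it in their conditional asset pricing transformer, CAP-T, to learn mispricing and risk compensation. Their theory treats the $N$ expected returns as one Hölder function of a characteristic matrix of bounded rank. It gives the rate $T^{-2\beta/(2\beta+d)}$, where $d$ is the intrinsic dimension of that matrix.

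However, once each firm has random characteristics of its own, $d$ grows in proportion to $N$. The rate then stays bounded away from zero until $T$ is exponential in $N$. The bound also leaves unused a basic property of attention, namely that relabeling the firms only relabels the forecasts. This raises two questions. How much can a smooth pricing function with this symmetry depend on other firms? How much of that dependence can be learned from a subexponential number of dates?

Several lines of theory bear on these questions. Celentano (2019) uses Wasserstein coupling to show that symmetric proximal operators are nearly separable, and our upper bound on the value of cross-firm information uses the same idea. Tahmasebi and Jegelka (2023) show that a finite symmetry group multiplies the effective sample size by its order, for scalar Sobolev targets whose smoothness exceeds half the dimension. Siegel et al. (2026) give approximation rates for equivariant networks, Sverdlov et al. (2026) bound covering numbers of canonical orderings, and Levin and Chandrasekaran (2026) study generalization across input sizes. Closest in technique is Lipschitz operator learning. Adcock et al. (2025) prove general minimax bounds, and Liu (2026) obtains sharp rates under product measures using orthogonal series and random Lipschitz maps. We use the same two general devices. The difficulty here is that an unordered cross section has no given product coordinates, and the outputs must follow the firms.

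This paper makes three contributions. Throughout, firms are conditionally independent with a regular density, $q$ and $r\ge2$ are fixed, and the pricing function is equivariant and Hölder.

First, we determine the largest value of cross-firm information. It is of order $v_N^\beta$, where $v_N$ is the order of the mean squared cost of matching two random cross sections: $N^{-2/r}$ for $r\ge3$, and the $(\log N)/N$ of Ajtai et al. (1984) for $r=2$. Pure mispricing attains this order. Risk compensation with own-characteristic loadings and a fixed number of Hölder premia has the smaller value $O(N^{-\beta})$.

Second, we find the minimax risk from independent dates, up to constants, on the whole range $\log(NT)\le c_0N$. The density of the characteristics need not be known. At $T=N^a$, with $q+2\le a\le\sqrt N$, the risk is of order $(v_N/a)^\beta$. Reducing the worst-case error by a large constant factor therefore requires raising the sample size to a power.

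Third, we show that a sequential median sort supplies the missing product coordinates. The sort is the $k$-d tree of Bentley (1975), and Nurbekyan et al. (2020) use such splits to construct transport maps. We prove that, for uniform characteristics, its relative breakpoints are independent and have total influence $O(v_N)$ on any Lipschitz pricing function.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. The paper is theoretical, and all proofs are in the Appendix.

## 2. The Model and Methodology

We first define the target and the loss. We then introduce the sort and use it to build the estimator.

### 2.1. Conditional Factor Model

As in Fu et al. (2026), excess returns $y_t\in\mathbb R^N$ satisfy
$$y_t=f(X_{t-1})+\nu_t,\qquad f=g_\alpha+g_{\rm risk},\qquad \nu_t=B(X_{t-1})\zeta_t+u_t.$$
Here $B$ is the loading matrix, $g_{\rm risk}=B\lambda$ is risk compensation, and mispricing satisfies $B^\top g_\alpha=0$.

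Row $i$ of the state $X$ is $(s,z_i)$. The macroeconomic state $s\in[0,1]^q$, with $q\ge0$, is common to all firms, and $z_i\in[0,1]^r$ contains the characteristics of firm $i$. We write $X=(s,Z)$. Any isometric linear embedding of the rows in $\mathbb R^P$ gives an $N\times P$ matrix of rank at most $r+1$ and intrinsic dimension $d=q+Nr$.

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_N=N^{-1/2}|\cdot|$. The *value of cross-firm information* is
$$\mathcal V(f)=\inf_\phi\ \mathbb E\,\frac1N\sum_{i=1}^N\{f_i(X)-\phi(s,z_i)\}^2 .$$
It is the increase in mean squared forecast error caused by ignoring the other firms. An estimator based on $\{(X_{t-1},y_t):1\le t\le T\}$ has risk
$$\mathcal R(\hat f,f)=\mathbb E\|\hat f(X_T)-f(X_T)\|_N^2 .$$

### 2.2. Sorted Pricing Functions

Let $p(z\mid s)$ be a conditional density. Its Rosenblatt transform replaces each coordinate of $z$ by its conditional distribution function given $s$ and the preceding coordinates. Applied to every firm, it makes the characteristics uniform on $[0,1]^r$ when $p$ is the true density.

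We then sort the transformed characteristics. Start at depth $0$ with the unit cube and all $N$ firms, and cycle through the $r$ coordinates as the depth increases. In a box containing $n\ge1$ firms, select the firm of rank $\lceil n/2\rceil$ along the current coordinate. Record its relative position in the box, which is a point of $[0,1]^r$. Cut the box at this firm, remove the firm, and repeat in the two resulting boxes. Ties have probability zero.

The tree has a deterministic shape and one firm at each node. Listing the nodes in a fixed order of increasing depth gives a permutation matrix $\Pi_p(X)$ that orders the firms. It also gives a vector $U=U_p(X)\in[0,1]^{Nr}$ of recorded positions, which we call the *breakpoints*. We approximate the sorted returns by monomials $U^m=\prod_jU_j^{m_j}$ with exponents in
$$\mathcal I_L=\Big\{m\in\mathbb N_0^{Nr}:\ \sum_j t_jm_j\le L\Big\},\qquad t_j=\log(1+j^2/L^2).$$

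### 2.3. The Estimation Algorithm

Let $\mathcal P$ be the set of conditional densities that take values in $[1/A,A]$ and are $A$-Lipschitz in $(s,z)$, where $A\ge2$. Put $T_0=N^{3(q+r+3)}$. We use S1 when $T\le T_0$ and S2–S4 otherwise.

**S1. Match and average.** Partition $[0,1]^q$ into cubes of side $h=1/\lceil T^{1/(2\beta+q)}\rceil$. Given a new state $(s,Z)$, take the dates for which $s_{t-1}$ lies in the cube containing $s$. For each, find a permutation matrix $\Pi_t$ minimizing $|Z-\Pi_tZ_{t-1}|$. Forecast by the average of the vectors $\Pi_ty_t$, or by zero if there is no such date.

**S2. Estimate the density.** On the first half of the sample, form the conditional histogram of $z_1$ given $s$ with cells of side $1/N$, taking $0/0=0$. Let $\hat p$ be a member of $\mathcal P$ nearest to it in the supremum norm.

**S3. Sort and regress.** On the second half, regress each coordinate of $\Pi_{\hat p}(X_{t-1})y_t$ on the functions $1\{s\in S\}\,U_{\hat p}(X)^m$ by least squares. Here $S$ ranges over the cells of side $1/N$, and $m\in\mathcal I_{(\log T)/10}$.

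**S4. Forecast.** Evaluate the fitted functions at the new state, truncate them to $[-\sqrt N,\sqrt N]$, and undo the sort.

## 3. Theory

Throughout, $N,T\ge2$ and $r\ge2$. The positive constants $c,C,c_0,N_0$ and those implicit in $\asymp$ depend only on $(q,r,\beta,A)$.

**Assumption 1 (Conditionally Independent Firms).** The state $s$ has a density with values in $[1/A,A]$. Given $s$, the vectors $z_1,\dots,z_N$ are independent with common density $p(\cdot\mid s)$, where $p\in\mathcal P$.

The characteristics of a firm may be correlated, and their distribution may move with the economy.

**Assumption 2 (Equivariance and Hölder Continuity).** For some $\beta\in(0,1]$, $f$ belongs to the class $\mathcal H$ of maps satisfying
$$f(s,\Pi Z)=\Pi f(s,Z),\qquad \|f(X)\|_N\le1,\qquad \|f(X)-f(X')\|_N\le\|X-X'\|_N^\beta$$
for all states and all permutation matrices $\Pi$.

The two inequalities are the conditions on $f$ in Assumption 2 of Fu et al. (2026), with $R=\sqrt N$ and $H_f=N^{(1-\beta)/2}$. This is the scaling obeyed by own-characteristic models $f_i=\phi(s,z_i)$ with $\phi$ in the unit Hölder ball. Equivariance holds for attention networks whose tokens are firms and whose feedforward and output maps are shared. Let $\mathcal H_0=\{f\in\mathcal H:\mathbf 1^\top f=0\}$. In the market model $B=\mathbf 1$, its members are pure mispricing.

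**Assumption 3 (Sampling).** The pairs $(X_{t-1},y_t)$, $t\le T+1$, are independent and identically distributed, with $\mathbb E(\nu_t\mid X_{t-1})=0$ and $\mathbb E(\|\nu_t\|_N^2\mid X_{t-1})\le A$.

Cross-sectional dependence in the innovations is unrestricted.

### 3.1. Approximation and Generalization Theory

Let $\kappa=2$ if $r=2$ and $\kappa=1$ if $r\ge3$. Define
$$v_N=N^{-2/r}(\log N)^{\kappa-1},\qquad \rho_N(L)=N^{-2/r}\,\frac{\{\log(N/L)\}^{\kappa}}{L}.$$

**Theorem 1 (Value of Cross-Firm Information).** *Under Assumption 1, for $N\ge N_0$,*
$$c\,v_N^\beta\le\sup_{f\in\mathcal H_0}\mathcal V(f)\le\sup_{f\in\mathcal H}\mathcal V(f)\le C\,v_N^\beta .$$
*In contrast, suppose $g_{{\rm risk},i}(X)=b(s,z_i)^\top\lambda(X)$ with $K$ factors, $|b|\le1$ and $|\lambda(X)-\lambda(X')|\le\|X-X'\|_N^\beta$. Then $\mathcal V(g_{\rm risk})\le CKN^{-\beta}$.*

A few factor premia can carry only a few summaries of the cross section, and these concentrate quickly. Mispricing has $N-1$ directions and can respond to the local arrangement of firms throughout the characteristic space.

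**Theorem 2 (Approximation by Breakpoints).** *Let Assumptions 1–2 hold and $1\le L\le N/3$. Then $\#\mathcal I_L\le e^{5L}$. There are coefficients $c_m(s)\in\mathbb R^N$, constant on the cells of side $1/N$, such that*
$$\mathbb E\Big\|\Pi_p(X)f(X)-\sum_{m\in\mathcal I_L}c_m(s)\,U_p(X)^m\Big\|_N^2\le C\rho_N(L)^\beta .$$

A sample of $T$ dates supports a choice of $L$ proportional to $\log T$. This leads to the following bound.

**Theorem 3 (Statistical Error).** *Let Assumptions 1–3 hold and $L=\log(NT)\le N/3$. The estimator of Section 2.3, which uses $\beta$ and $A$ but not the law of the states, satisfies*
$$\mathcal R(\hat f,f)\le C\big\{T^{-2\beta/(2\beta+q)}+\rho_N(L)^\beta\big\}.$$

The first term is the cost of learning dependence on the macroeconomic state. The second is the cost of learning dependence on the cross section. On this entire range, $T^{-2\beta/(2\beta+d)}\ge e^{-1/3}$. The next result shows that neither term can be improved.

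**Theorem 4 (Minimax Lower Bound).** *Fix any known law satisfying Assumption 1, with states independent over time. Let $B=\mathbf 1$, and let $\zeta_t\sim N(0,1)$ and $u_t\sim N(0,I_N)$ be independent of each other, over time, and of the states. If $L=\log(NT)\le c_0N$, then*
$$\inf_{\hat f}\sup_{f\in\mathcal H}\mathcal R(\hat f,f)\ge c\big\{T^{-2\beta/(2\beta+q)}+\rho_N(L)^\beta\big\}.$$
*The bound $c\rho_N(L)^\beta$ holds already over $\mathcal H_0$, even when returns are observed without noise.*

Thus the second term reflects a shortage of distinct cross sections, and removing the noise would not reduce its order.

**Corollary 5 (The Learning Curve).** *Assume the setting of Theorem 4, including $L\le c_0N$.*

*(i) If $T\le N^a$, the minimax risk is of order $T^{-2\beta/(2\beta+q)}+v_N^\beta$, with constants that also depend on $a$. Step S1 attains this order. If $p$ is known, so does a forecast of the form $\hat\phi(s,z_i)$.*

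*(ii) If $T=\lceil N^a\rceil$ with $q+2\le a\le\sqrt N$, the minimax risk is of order $(v_N/a)^\beta$, with constants that do not depend on $a$.*

For a fixed polynomial sample length, no architecture improves on own-characteristic forecasts by more than a constant factor in the worst case over $\mathcal H$.

## 4. Conclusion

For conditionally independent firms and equivariant Hölder pricing functions, the cost of matching two cross sections determines how much other firms' characteristics can be worth. For $r\ge3$, this value decays only as $N^{-2\beta/r}$. The worst-case error left after learning decays only logarithmically in $T$, and matching and sorting attain the best possible order.

These are worst-case statements with fixed $r$ and an observed macroeconomic state. They do not contradict the empirical gains reported for CAP-T. They show that a faster guarantee for attention must rest on further structure, such as higher smoothness, interactions of low order, or a different model of dependence among firms. We have not treated $r=1$ or $\log(NT)>c_0N$, and we have not shown that a trained transformer attains the minimax rate.

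## Appendix A. Preliminaries

**Reduction to uniform characteristics.** For $p\in\mathcal P$, each successive conditional density is a ratio of two marginals. It is therefore Lipschitz and lies in $[A^{-2},A^2]$. The Rosenblatt transform, with $s$ left unchanged, is thus a triangular Lipschitz bijection of $[0,1]^{q+r}$ whose diagonal derivatives are bounded below. Solving one coordinate at a time shows that its inverse is also Lipschitz. Applied row by row, it preserves equivariance, the constraint $\mathbf 1^\top f=0$ and the value $\mathcal V$, and it changes Hölder constants by a bounded factor. In proving Theorems 1, 2 and 4 we may therefore take $Z$ uniform and independent of $s$.

We use Kirszbraun's theorem repeatedly: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**Lemma A.1.** *Let $g$ map $[0,1]^{N\times r}$ into a Euclidean space, with $\|g(Z)-g(Z')\|\le\|Z-Z'\|_N^\beta$. For each $\epsilon>0$ there is an $\epsilon^{\beta-1}$-Lipschitz map $\tilde g$ with $\sup\|g-\tilde g\|\le2\epsilon^\beta$. It can be taken equivariant if $g$ is.*

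*Proof.* The restriction of $g$ to a maximal $\epsilon$-separated set is $\epsilon^{\beta-1}$-Lipschitz. Extend it. Every point is within $\epsilon$ of the set, which gives the error bound. For equivariance, average $\Pi^{-1}\tilde g(\Pi Z)$ over $\Pi$. ∎

The sorted matrix can be rebuilt from the breakpoints. Write it as $\Gamma(U)$, where $\Gamma:[0,1]^{Nr}\to[0,1]^{N\times r}$ is a polynomial map.

**Lemma A.2.** *Let $Z$ be uniform. Then the $U_j$ are independent Beta variables. Let $P_m$ be the products of their orthonormal polynomials. If $g$ is $H$-Lipschitz from $\|\cdot\|_N$ into a Euclidean space and $g(\Gamma(U))=\sum_m\hat g_mP_m(U)$, then*
$$\sum_m m_j\|\hat g_m\|^2\le CH^2j^{-2/r}/N,\qquad 1\le j\le Nr. \tag{1}$$
*In particular, with $Z^\circ=\mathbb E\,\Gamma(U)$,*
$$\mathbb E\|\Gamma(U)-Z^\circ\|_N^2\le Cv_N. \tag{2}$$

*Proof.* Consider $n$ independent uniform points in a box, and let $a=\lceil n/2\rceil$. The selected point has relative position ${\rm Beta}(a,n+1-a)$ along the cutting coordinate and independent uniform positions along the others. Given this point, the two remaining groups are independent uniform samples in their boxes. After affine rescaling to the unit cube, they are independent of the selected point. Independence of all the $U_j$ follows by induction.

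Let $\ell_j$ be the side length, along the relevant coordinate, of the box in which $U_j$ is recorded. It depends only on the strict ancestors of that box. Let $n_j$ be the number of firms in the box if $U_j$ is its cutting coordinate, and let $n_j=1$ otherwise. In both cases $U_j\sim{\rm Beta}(a,b)$ with $a+b-1=n_j$.

Along a cutting coordinate, the firms in the box have offsets $\ell_jU_jx$ or $\ell_j\{U_j+(1-U_j)x\}$, where $x\in[0,1]$ does not depend on $U_j$. Any other $U_j$ moves only the selected firm. Hence
$$|\partial_j\Gamma|^2\le n_j\ell_j^2 .$$

A cut of a box with $n$ firms multiplies one side by a Beta variable whose parameters sum to $n+1$ and are at most $n/2+1$. The second moment of this factor is at most
$$\frac{(n/2+1)(n/2+2)}{(n+1)(n+2)}=\frac14\Big(1+\frac3{n+1}\Big).$$
The number of firms at least doubles from a box to its parent. Along any path, the product of the terms $1+3/(n+1)$ is therefore at most $e^3$. At depth $k$ this gives $\mathbb E\ell_j^2\le e^34^{-\lfloor k/r\rfloor}$. Since $j\le r2^{k+1}$, we have $\mathbb E\ell_j^2\le Cj^{-2/r}$.

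Let $W\sim{\rm Beta}(a,b)$. The derivatives of its orthonormal (Jacobi) polynomials are orthogonal under the extra weight $W(1-W)$, with squared norms $l(l+a+b-1)$ in degree $l$. For a Lipschitz function $F$ with coefficients $\hat F_l$, integration by parts and Bessel's inequality give
$$\sum_l l(l+a+b-1)\hat F_l^2\le\mathbb E\{W(1-W)F'(W)^2\}.$$
Apply this in the variable $U_j$ to each coordinate of $g\circ\Gamma$, and integrate over the other variables. We obtain
$$n_j\sum_m m_j\|\hat g_m\|^2\le\frac{H^2}{4N}\,n_j\,\mathbb E\ell_j^2,$$
which proves (1). For (2), take $g$ to be the identity and sum (1) over $j$. ∎

## Appendix B. Upper Bounds

**Proof of the upper bounds in Theorem 1.** Fix $s$. Let $\tilde f$ be the equivariant approximation of $f(s,\cdot)$ from Lemma A.1, with $\epsilon^2=v_N$ and $H=\epsilon^{\beta-1}$. Comparing $Z^\circ$ with the matrix obtained by swapping rows $i$ and $i'$ gives
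$$|\tilde f_i(Z^\circ)-\tilde f_{i'}(Z^\circ)|\le H|z_i^\circ-z_{i'}^\circ|.$$
So there is an $H$-Lipschitz function $\phi$ with $\phi(z_i^\circ)=\tilde f_i(Z^\circ)$. Apply $\phi$ row by row. The equivariant map $\tilde f-\phi$ is $2H$-Lipschitz and vanishes at $Z^\circ$, so
$$\|f(s,Z)-\phi(Z)\|_N\le2\epsilon^\beta+2H\|\Gamma(U)-Z^\circ\|_N .$$
By (2), the mean square is at most $Cv_N^\beta$. For each $s$, the function $\mathbb E(f_1\mid s,z_1=z)$ does at least as well as $\phi$. Integrating over $s$ proves the bound.

For risk compensation, apply Lemma A.1 to $\lambda(s,\cdot)$ with $\epsilon=N^{-1/2}$. Each coordinate of the approximation is $N^{-\beta/2}$-Lipschitz in the Frobenius norm. The Poincaré inequality on the cube, ${\rm Var}\,F\le\pi^{-2}\mathbb E|\nabla F|^2$, gives $\mathbb E|\lambda-\mathbb E(\lambda\mid s)|^2\le CKN^{-\beta}$. Take $\phi=b^\top\mathbb E(\lambda\mid s)$. ∎

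**Proof of Theorem 2.** We have
$$\#\mathcal I_L\le e^L\prod_j(1-e^{-t_j})^{-1}\le e^L\prod_{j\ge1}\Big(1+\frac{L^2}{j^2}\Big)=e^L\,\frac{\sinh\pi L}{\pi L}\le e^{5L}.$$
The set $\mathcal I_L$ is closed under decreasing an exponent, so its monomials and its polynomials $P_m$ span the same space. If $g$ is $H$-Lipschitz, (1) gives
$$\sum_{m\notin\mathcal I_L}\|\hat g_m\|_N^2\le\frac1L\sum_jt_j\sum_mm_j\|\hat g_m\|_N^2\le\frac{CH^2}{NL}\sum_{j\le Nr}t_jj^{-2/r}\le CH^2\rho_N(L).$$
In the last step we used $t_j\le j^2/L^2$ for $j\le L$ and $t_j\le C\log(N/L)$ for $j>L$.

Apply this to the approximation of $f(s,\cdot)$ from Lemma A.1 with $\epsilon^2=\rho_N(L)$. The squared error is at most $C\rho_N(L)^\beta$. Replacing $s$ by the center of its cell adds at most $CN^{-2\beta}$, and $\rho_N(L)\ge N^{-2}$. ∎

**Proof of Theorem 3.** Consider S1 for an arbitrary $T$. Condition on the macroeconomic states, and let $n$ be the number of dates averaged. One way to match two cross sections is to transform both by the true $p$, sort them, and pair the firms at equal nodes. By (2) and the Lipschitz property of the inverse transform, each date used satisfies
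$$\mathbb E\|X_T-\Pi_tX_{t-1}\|_N^2\le C(h^2+v_N).$$
By equivariance, $\Pi_ty_t=f(\Pi_tX_{t-1})+\Pi_t\nu_t$. Given all states, the last terms are independent and centered. Jensen's inequality bounds the conditional risk by $C(h^2+v_N)^\beta+C/(n+1)$, including when $n=0$.

For a cube of probability $\pi$, the binomial count satisfies $\mathbb E(n+1)^{-1}\le1/(T\pi)$. Averaging over the cubes gives at most $h^{-q}/T$. Hence S1 has risk at most
$$C\{T^{-2\beta/(2\beta+q)}+v_N^\beta\}. \tag{3}$$
If $T\le T_0$, then $L\asymp\log N\asymp\log(N/L)$. So $v_N\asymp\rho_N(L)$ and the claim follows.

Now let $T>T_0$. Every histogram cell has probability at least $A^{-2}N^{-q-r}$. By Chernoff's bound, all counts are within a factor $1\pm1/(2N)$ of their means, except with probability $CN^{-3}$. On this event $\|\hat p-p\|_\infty\le C/N$, and
$$\prod_{i=1}^N\frac{p(z_i\mid s)}{\hat p(z_i\mid s)}\le(1+C/N)^N\le e^C .$$
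Apply Theorem 2 under $\hat p$, with parameter $(\log T)/10\in[\max(1,L/20),L]$, and change measure. Under the true law, the regression space has squared approximation error at most $C\rho_N(L)^\beta$. Its dimension is at most $N^q\sqrt T$.

We use Theorem 11.3 of Györfi et al. (2002). Suppose a regression function is bounded by $R$ and the conditional variance by $\sigma^2$. Then least squares on a $k$-dimensional linear space, computed from $n$ independent pairs and truncated at $R$, has risk at most $C\max(R^2,\sigma^2)k(1+\log n)/n$ plus eight times the squared approximation error.

Apply this to each sorted coordinate, conditionally on the first half of the sample, with $R^2=N$ and $\sigma^2=AN$. On the exceptional event the loss is at most $4N$. The total risk is at most
$$C\{\rho_N(L)^\beta+N^{q+1}T^{-1/2}\log T+N^{-2}\}\le C\rho_N(L)^\beta. \qquad∎$$

## Appendix C. Lower Bounds

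We construct a Lipschitz summary of the unordered cross section whose values on different dates are almost orthogonal. A random polynomial of this summary then gives a pricing function that cannot be predicted from past dates.

Let $L=\log(NT)\le c_0N$. Taking $c_0$ small makes both $N$ and $N/L$ as large as needed. Divide the unit cube into $k$ congruent open cubes $Q$ of side $\ell=k^{-1/r}$, and put $n=N/k$. Choose
$$k=\lfloor N^{1/r}\rfloor^r,\ \ \Lambda=1\quad(r\ge3),\qquad\quad k=\lfloor(NL)^{1/4}\rfloor^2,\ \ \Lambda=\log n\quad(r=2).$$
Then $1\le n\le2^r$ in the first case and $n\asymp\sqrt{N/L}$ in the second. In both cases,
$$k/L\ge c\sqrt{N/L},\qquad V:=k\ell^2\Lambda\asymp N^{1-2/r}\{\log(N/L)\}^{\kappa-1}. \tag{4}$$
Let $\psi_Q(z)={\rm dist}(z,\mathbb R^r\setminus Q)$. For any such grid, at most two cubes contribute to the following sum, so
$$\sum_Q|\psi_Q(z)-\psi_Q(z')|^2\le2|z-z'|^2. \tag{5}$$

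**Lemma C.1.** *Let $J=1$ if $r\ge3$ and $J=\lfloor n^{1/8}\rfloor$ if $r=2$. There are maps $\theta_Q$ into the unit ball of $\mathbb R^{J^r}$, each depending only on the multiset of points in $Q$, such that*
$$\sum_Q|\theta_Q(Z)-\theta_Q(Z')|^2\le\frac{C|Z-Z'|^2}{\ell^2\Lambda}\qquad\text{for all } Z,Z'\in[0,1]^{N\times r}.$$
*Under a Poisson process of intensity $N$, they satisfy $\mathbb E|\theta_Q-\mathbb E\theta_Q|^2\ge c$.*

*Proof.* For $r\ge3$, take $\theta_Q=\max_i\psi_Q(z_i)/\ell$. The Lipschitz bound follows from (5). Under the Poisson law, $\theta_Q=0$ with probability $e^{-n}$, and $\theta_Q\ge1/4$ with probability $1-e^{-n2^{-r}}$. This gives the variance bound.

For $r=2$ we use a truncated negative Sobolev norm, as in analytic treatments of random matching (Ambrosio et al., 2019). Rescale $Q$ to $(0,1)^2$, so that the intensity is $n$. For $\omega\in\{1,\dots,J\}^2$, let $e_\omega$ be the orthonormal sine basis of $[1/4,3/4]^2$, extended by zero. These functions are bounded by $4$ and are $CJ$-Lipschitz. Their gradients are orthogonal, with norms $2\pi|\omega|$.

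Let $\chi$ be the uniform density on the centered square of side $J^{-2}$, and put $\tilde e_\omega=e_\omega*\chi$. For large $n$, $\tilde e_\omega$ is supported in $Q_0=[1/5,4/5]^2$ and $1/2\le\|\tilde e_\omega\|_2\le1$. Define
$$\vartheta_\omega=\frac1{|\omega|\sqrt n}\Big\{\sum_i\tilde e_\omega(z_i)-n\int\tilde e_\omega\Big\}.$$
Under the Poisson law, $\mathbb E\vartheta_\omega=0$, $\mathbb E\vartheta_\omega^2\asymp|\omega|^{-2}$ and $\mathbb E\vartheta_\omega^4\le C|\omega|^{-4}$. Therefore
$$\mathbb E|\vartheta|^2\asymp\Lambda,\qquad \mathbb E|\vartheta|^4\le C\Lambda^2. \tag{6}$$
Call a configuration *regular* if each of the $J^4$ grid squares of side $J^{-2}$ in $Q$ contains at most $2n/J^4$ points. Since $n/J^4\ge\sqrt n$, Chernoff's bound shows that the Poisson probability of regularity tends to one as $n$ grows.

Put $\iota(z)=\psi_Q(z)(1,z)\in\mathbb R^3$ in the rescaled coordinates, and apply it row by row. We claim that for regular $Z$ and $Z'$,
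$$|\vartheta(Z)-\vartheta(Z')|\le C|\iota(Z)-\iota(Z')|. \tag{7}$$
Take a unit vector $(x_\omega)$ and set $g=\sum_\omega x_\omega e_\omega/|\omega|$, so that $\|g\|_2+\|\nabla g\|_2\le C$. Let $\mathsf M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$. The pointwise Sobolev inequality (Bojarski and Hajłasz, 1993) states that
$$|g(z)-g(z')|\le C|z-z'|\{\mathsf M|\nabla g|(z)+\mathsf M|\nabla g|(z')\}.$$
Let $G=|g|+\mathsf M|\nabla g|$, $\tilde g=g*\chi$ and $\tilde G=(G*\chi)1_Q$. Then
$$|\tilde g(z)-\tilde g(z')|\le C|\iota(z)-\iota(z')|\{\tilde G(z)+\tilde G(z')\}. \tag{8}$$
To check (8), we may assume $z\in Q_0$, since the left side vanishes when neither point is in $Q_0$. If $z'\notin Q$, the left side is $|\tilde g(z)|\le\tilde G(z)$, and $|\iota(z)-\iota(z')|\ge1/5$. If $z'\in Q$, the identity
$$\psi_Q(z)(z-z')=\{\psi_Q(z)z-\psi_Q(z')z'\}-\{\psi_Q(z)-\psi_Q(z')\}z'$$
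gives $|z-z'|\le13|\iota(z)-\iota(z')|$. Convolving the Sobolev inequality with $\chi$ then yields (8).

For a regular configuration, Jensen's inequality gives
$$\sum_i\tilde G(z_i)^2\le\int G(x)^2\sum_{i:z_i\in Q}\chi(z_i-x)\,dx\le8n\|G\|_2^2\le Cn .$$
Sum (8) over the firms, apply Cauchy–Schwarz, and take the supremum over $(x_\omega)$. This proves (7).

By (7), $\vartheta$ is a Lipschitz function of $\iota(Z)$ on regular configurations. Extend it to $\mathbb R^{N\times3}$ and average over row permutations, which leaves its regular values unchanged. Divide by $C_1\sqrt\Lambda$ and project onto the unit ball. Call the result $\theta_Q$. For a Poisson configuration, pad $\iota$ with zero rows, and set $\theta_Q=0$ if $Q$ contains more than $N$ points. Regular configurations contain at most $2n\le N$ points.

In the original coordinates each $\iota$ is $C/\ell$-Lipschitz and vanishes outside its cube. This gives the stated Lipschitz bound.

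Finally, take two independent Poisson configurations. By (6) and the Paley–Zygmund inequality, $|\vartheta-\vartheta'|\ge c\sqrt\Lambda$ with probability at least some $c'>0$. For large $C_1$ and $n$, both configurations are regular and satisfy $|\vartheta|\le C_1\sqrt\Lambda$ with probability at least $1-c'/2$. Hence $\mathbb E|\theta_Q-\theta_Q'|^2\ge c$. ∎

**Proof of Theorem 4.**

*Step 1: Almost orthogonal summaries.* Let $M=kJ^r$, so that $k\le M\le N$. Define $\xi=(\theta_Q-\mathbb E\theta_Q)_Q\in\mathbb R^M$, with expectations taken under the Poisson law. Under that law the blocks are independent, centered and bounded by $2$. For an independent copy $\xi'$, Hoeffding's inequality and (4) give
$$\mathbb P(|\xi|^2<c_1k)\le e^{-ck}\le e^{-10L},\qquad \mathbb P\big(|\langle\xi,\xi'\rangle|>C\sqrt{kL}\big)\le2e^{-10L}.$$
Conditioning a Poisson process on having $N$ points gives the uniform sample and increases probabilities by a factor of at most $3\sqrt N$.

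Put $w=\xi/\max(|\xi|,\sqrt{c_1k})$. This map is permutation invariant and $C/\sqrt V$-Lipschitz in the Frobenius norm. Write $w_t=w(Z_t)$ for $0\le t\le T$. By (4), $e^L=NT$ and a union bound, there is an event $E_1$ of probability at least $1-C/N$ on which
$$|w_t|=1,\qquad |\langle w_t,w_{t'}\rangle|\le C\sqrt{L/k}\le(L/N)^{1/5}\quad(t\ne t').$$
Set $D=\lceil10L/\log(N/L)\rceil$. Since $L\ge\log N$, we have $D\ge10$ and $D\asymp L/\log(N/L)$. On $E_1$,
$$|\langle w_t,w_{t'}\rangle|^D\le e^{-2L}\le1/(4T)\quad(t\ne t'). \tag{9}$$
Also, by (4), $\rho:=V/(ND)\asymp\rho_N(L)$.

*Step 2: A random Lipschitz map.* Let $\Phi_1,\dots,\Phi_M$ be independent centered Gaussian fields on the unit sphere of $\mathbb R^M$ with covariance $\langle w,w'\rangle^D$, independent of the states and innovations. These are the random homogeneous polynomials of the spherical $D$-spin model.

For unit vectors $x,\tau,w$ with $\tau\perp w$, put $Y=D^{-1/2}\langle x,\partial_\tau\Phi(w)\rangle$. With $\gamma=\langle w,w'\rangle$,
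$$\mathbb EYY'=\langle x,x'\rangle\big\{\gamma^{D-1}\langle\tau,\tau'\rangle+(D-1)\gamma^{D-2}\langle\tau,w'\rangle\langle w,\tau'\rangle\big\}.$$
Thus $Y$ has variance one. We have $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[-1,1]$, and both $|\langle\tau,w'\rangle|$ and $|\langle w,\tau'\rangle|$ are at most $|w-w'|$. Hence
$$\mathbb E(Y-Y')^2\le|x-x'|^2+|\tau-\tau'|^2+3D|w-w'|^2 .$$
Fix a unit vector $w_*$, and take the supremum of $Y$ over $x$, $\tau$ and the cap $|w-w_*|\le D^{-1/2}$. The Sudakov–Fernique comparison with a linear Gaussian process bounds its expectation by $(2+\sqrt3)\sqrt M$. By the Borell–TIS inequality, it exceeds $6\sqrt M$ with probability at most $e^{-2M}$. Call $w_*$ *good* if it does not.

Let $\bar\Phi$ be $\Phi$ with each coordinate clipped to $[-1,1]$. On the good points, $\bar\Phi$ is $10\sqrt{DM}$-Lipschitz. For two points within $D^{-1/2}$, this follows by integrating along the arc between them. For more distant points it follows from $|\bar\Phi|\le\sqrt M$. Extend from the good points and clip again, obtaining a $10\sqrt{DM}$-Lipschitz map $\Psi:\mathbb R^M\to[-1,1]^M$. Let $E_2$ be the event that $E_1$ holds and all $w_t$ are good. Then $\mathbb P(E_2)\ge1-C/N$.

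*Step 3: The pricing function.* The integer $M$ is an $r$th power. Divide the unit cube into $M$ congruent cubes $R$, and use them to index the coordinates of $\Psi$. Put $\delta=M^{-1/r}\sqrt{N/M}$. Let $a_R(Z)\in\mathbb R^N$ be the projection of $(\psi_R(z_i)/\delta)_{i\le N}$ onto the unit ball. These vectors are equivariant and have disjoint supports. Define
$$f(Z)=c_2\,\epsilon\,\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\sum_R\Psi_R(w(Z))\,a_R(Z),\qquad \epsilon^2=\frac V{DM}.$$
This map is equivariant, satisfies $\mathbf 1^\top f=0$, and has $\|f\|_N\le c_2\sqrt\rho$.

When $Z$ changes to $Z'$, each firm appears in at most two of the differences $a_R(Z)-a_R(Z')$. By (5),
$$|f(Z)-f(Z')|\le c_2\,\epsilon\,\big\{C\sqrt{DM/V}+2/\delta\big\}|Z-Z'| .$$
Here $\epsilon^2/\delta^2=VM^{2/r}/(DN)\le C$. For $r\ge3$ this follows from (4). For $r=2$ it follows from $V=\log n$ and $N/M\ge n^{3/4}$. So for small $c_2$,
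$$\|f(Z)-f(Z')\|_N\le\min\{\|Z-Z'\|_N,\sqrt\rho\}.$$
Consequently $\rho^{(\beta-1)/2}f\in\mathcal H_0$ for every realization of $\Phi$. By rescaling, it suffices to show that estimating $f$ from noiseless data has worst-case risk at least $c\rho$.

*Step 4: The Bayes risk.* On $E_1$, define $f^*$ at the $T+1$ states by the same formula with $\bar\Phi$ in place of $\Psi$. On $E_2$ it agrees with $f$ at all of them. We may assume $\|\hat f\|_N\le c_2\sqrt\rho$, so every loss is at most $C\rho$. The worst-case risk for $f$ is then at least the average loss for $f^*$ on $E_2$. This is at least the average loss for $f^*$ on $E_1$, minus $C\rho/N$. The comparison does not require a measurable choice of extension.

Reveal all states and the values $\Phi(w_0),\dots,\Phi(w_{T-1})$. On $E_1$, (9) shows that for each $R$ the covariance matrix of the revealed values is at least $\frac34I$. Their vector of covariances with $\Phi_R(w_T)$ has squared norm at most $1/16$. So the variables $\Phi_R(w_T)$ are conditionally independent Gaussians with variances in $[11/12,1]$. Given the states, their conditional means are centered Gaussians with variance at most $1/12$. The conditional variance of $\bar\Phi_R(w_T)$ therefore has expectation at least $c$, given the states.

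That variance is at most one, and Bessel's inequality gives $\sum_R\langle a_R,\mathbf 1\rangle^2/N\le1$. The average loss on $E_1$ is thus at least
$$\frac{c_2^2\epsilon^2}N\,\mathbb E\Big[1_{E_1}\Big\{c\sum_R|a_R(Z_T)|^2-1\Big\}\Big]. \tag{10}$$
Let $n_R$ count the firms in the cube concentric with $R$ and of half its side. Then $|a_R|^2\ge\min\{1,n_RM/(16N)\}$. The count is binomial with mean $2^{-r}N/M\ge2^{-r}$, so the Paley–Zygmund inequality gives $\mathbb E|a_R|^2\ge c$. Since $\mathbb P(E_1^c)\le C/N$ and $M$ is large, (10) is at least $c\epsilon^2M/N=c\rho$. This proves the bound $c\rho_N(L)^\beta$ over $\mathcal H_0$.

*Step 5: The macroeconomic term.* Take $f=\lambda(s)\mathbf 1$ and reveal $u_t$. The problem becomes scalar Gaussian regression on $s$. On each cube of side $h\asymp T^{-1/(2\beta+q)}$, place a Hölder bump of height $\pm ch^\beta$. For $q=0$, use the two constants $\pm ch^\beta$. Changing one sign has Kullback–Leibler divergence at most $CTh^{2\beta+q}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $ch^{2\beta}$. The larger of the two lower bounds is at least half their sum. ∎

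**Proof of the lower bound in Theorem 1.** Let $f\in\mathcal H_0$. Its best own-characteristic approximation is $\phi(s,z)=\mathbb E(f_1\mid s,z_1=z)$. This function is bounded by $\sqrt N$ and is $\beta$-Hölder with constant $\sqrt N$. From noiseless data, estimate it by averaging the returns of firm 1 within cubes of side $h$ in $[0,1]^{q+r}$. As in the proof of (3), the mean squared error is at most $CN(h^{2\beta}+h^{-q-r}/T)$.

Take $h\asymp N^{-2/\beta}$ and $T=N^a$ for a sufficiently large constant integer $a$. The error is then at most $CN^{-2}$. By Pythagoras' theorem, the resulting estimator of $f$ has risk at most $\mathcal V(f)+CN^{-2}$. For large $N$, Theorem 4 applies and $\rho_N(L)\asymp v_N$. Hence
$$\sup_{f\in\mathcal H_0}\mathcal V(f)\ge cv_N^\beta-CN^{-2}\ge cv_N^\beta/2. \qquad∎$$

**Proof of Corollary 5.** In (i), $\rho_N(L)\asymp v_N$, so Theorem 4 and (3) match. If $p$ is known, project the S1 estimator orthogonally onto the own-characteristic functions. This increases its risk by at most $\mathcal V(f)\le Cv_N^\beta$.

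In (ii), $L\asymp a\log N$ and $\log(N/L)\asymp\log N$, so $\rho_N(L)\asymp v_N/a$. Moreover $T^{-2\beta/(2\beta+q)}\le N^{-2\beta}\le\rho_N(L)^\beta$. Apply Theorems 3 and 4. ∎
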